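\documentclass[a4paper,12pt,oneside]{amsart}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Be}{\mathrm{B}}
\newcommand{\hW}{\widehat{W}}

\title[The Lindley process with dependent coordinates]
{On recurrence of the two-dimensional Lindley process with dependent coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the Lindley process in the lattice quadrant. The two coordinates of the driving random walk are assumed to increase simultaneously with positive probability and to be attracted, without centring, to stable laws with positivity parameters $\rho_1,\rho_2\in(0,1)$. For independent coordinates Cygan and Kloas proved recurrence when $\rho_1+\rho_2>1$. We show that all such processes with given $\rho_1,\rho_2$, whatever the dependence and the stability indices, are recurrent if and only if
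\[
\log\frac{\rho_1\rho_2}{(1-\rho_1)(1-\rho_2)}\ \geq\ \frac1{\rho_1}+\frac1{\rho_2}.
\]
For $\rho_1=\rho_2$ the threshold thus moves from $1/2$ to $0.782\ldots$. More generally, for $\rho_1+\rho_2>1$ we prove a polynomial lower bound for the probability that the walk stays in the quadrant, with an explicit exponent which is optimal over this class.
\end{abstract}

\maketitle

\section{Introduction}

Let $Y_n=(Y_n^1,Y_n^2)$, $n\geq1$, be independent copies of a random vector $Y$ with law $\mu$ on $\mathbb{Z}^2$. The two-dimensional Lindley process (LP) is the Markov chain on $\mathbb{N}_0^2$ given by
\[
W_n=\max\{W_{n-1}-Y_n,0\},\qquad n\geq1,
\]
with the maximum taken in each coordinate. Each coordinate describes the waiting times in a single server queue, as in \textsc{Lindley} \cite{Li}. The two coordinates are typically dependent, for instance when every customer brings work to both servers. We always assume that
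\begin{equation}\label{pos}
\p(Y^1>0,\,Y^2>0)>0 .
\end{equation}
The origin is then accessible from every state, and we call the LP recurrent or transient according to the type of the origin.

Let $S_n=Y_1+\dots+Y_n$ and $\tau=\inf\{n\geq1: S_n\notin\mathbb{N}_0^2\}$. If $W_0=0$ then $W_n=\max_{0\leq k\leq n}(S_k-S_n)$, and reversing the order of the increments gives
\begin{equation}\label{dual}
u_n:=\p_0(W_n=0)=\p(\tau>n),
\end{equation}
cf. \textsc{Peign\'e and Woess} \cite[Lemma 1.5]{PW}. Hence $(u_n)$ is non-increasing, and the LP is recurrent exactly when $\e\tau=\sum_n u_n$ is infinite.

We say that the increment of a random walk on $\mathbb{Z}$ belongs to $\mathcal{S}(\alpha,\rho)$, where $0<\alpha\leq2$ and $0<\rho<1$, if the position at time $n$, divided by a suitable $c_n>0$, converges in law to a strictly $\alpha$-stable variable which is positive with probability $\rho$. We denote by $\mathcal{M}(\rho_1,\rho_2)$ the set of all laws $\mu$ which satisfy \eqref{pos} and for which $Y^i\in\mathcal{S}(\alpha_i,\rho_i)$, $i=1,2$, with some $\alpha_1,\alpha_2$. No joint limit theorem is required.

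\textsc{Cygan and Kloas} \cite[Proposition 3.3]{CK} proved that an LP with \emph{independent} asymptotically stable coordinates is null recurrent if $\rho_1+\rho_2>1$. In that case $u_n=n^{\rho_1+\rho_2-2+o(1)}$. Dependent coordinates were treated by \textsc{Peign\'e and Woess} \cite{PW}, who built on the work of \textsc{Denisov and Wachtel} \cite{DW} on cones. Under moment assumptions of order larger than two, they showed that a centred LP is recurrent if and only if the correlation is non-negative, and that an LP with one centred and one positively drifting coordinate is recurrent. \textsc{Da Costa, Menshikov and Wade} \cite{CMW} estimated passage times in the first situation, and \textsc{Nguyen and Wachtel} \cite{NW} found the asymptotics of the exit time in the second one under finite second moments. All these results for dependent coordinates need finite variance, so that a centred coordinate has $\rho_i=1/2$. For exit times of isotropic stable processes from wedges we refer to \textsc{DeBlassie} \cite{DB}.

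In this note we determine for which $(\rho_1,\rho_2)$ independence can be removed from the result of \cite{CK}. Every LP with $\mu\in\mathcal{M}(\rho_1,\rho_2)$ is recurrent if and only if
\begin{equation}\label{crit}
\log\frac{\rho_1\rho_2}{(1-\rho_1)(1-\rho_2)}\geq\frac1{\rho_1}+\frac1{\rho_2},
\end{equation}
see Corollary \ref{cor}. For $\rho_1=\rho_2$ this means $\rho_1\geq0.782\ldots$. When $\rho_2\to0$, the boundary of the region \eqref{crit} satisfies $1-\rho_1\sim\rho_2e^{-1-1/\rho_2}$, whereas for independent coordinates $1-\rho_1<\rho_2$ is enough.

The criterion comes from an estimate of $u_n$. For $\nu<\rho$ put
\begin{equation}\label{psi}
\psi_\nu(\rho)=\log\frac{\rho}{1-\rho}+\frac1\nu\log\Big(1-\frac\nu\rho\Big),
\end{equation}
where the last term is $-1/\rho$ if $\nu=0$. By concavity of the logarithm, the function $\nu\mapsto\psi_\nu(\rho_1)+\psi_\nu(\rho_2)$ decreases strictly and continuously on $(-\infty,\rho_1\wedge\rho_2)$ from the left hand side of \eqref{crit} to $-\infty$. If $\rho_1+\rho_2>1$ it has a unique zero, which we call $\nu_*$. Otherwise we set $\nu_*=-\infty$. Condition \eqref{crit} says that $\nu_*\geq0$. Theorems \ref{lower} and \ref{sharp} show that
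\[
\sup_{\mu\in\mathcal{M}(\rho_1,\rho_2)}\ \limsup_{n\to\infty}\frac{-\log\p(\tau>n)}{\log n}=1-\nu_*,
\]
and that the supremum is not attained when it is finite. The laws which approach it have small stability indices; we do not determine the threshold for prescribed $\alpha_1,\alpha_2$. Example \ref{centred} shows, however, that for every $\alpha\in(1,2)$ there is a transient LP with centred increments, $\alpha_1=\alpha_2=\alpha$ and $\rho_1=\rho_2>1/2$.

As in \cite{CK}, we observe one coordinate at the zeros of the other, but we let the two coordinates exchange roles after each observation. Following a process from one axis to the other, and the Lyapunov function arguments that we use, are familiar from the theory of reflected walks in the quadrant, see \textsc{Fayolle, Malyshev and Menshikov} \cite{FMM}. The main new step is Proposition \ref{dom}, which controls one passage between the axes in terms of the two marginal laws alone. Section \ref{tools} contains the one-dimensional estimates on which it rests. In Section \ref{two} we prove the lower bound and then construct the examples.

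\medskip
\noindent\textit{Notation.} A subscript in $\p_z$ or $\e_z$ is the starting point of the LP. The letters $c,C$ stand for positive constants which may depend on $\mu$ and may change between occurrences. We write $\Be(a,b)$ for the beta function and $v\mapsto I_v(a,b)$ for the distribution function of the beta law, so that $I_v(a,b)=1$ for $v\geq1$. For a positive random variable $\xi$ we put $\|\xi\|_\nu=(\e\xi^\nu)^{1/\nu}$ if $\nu\neq0$, and $\|\xi\|_0=\exp(\e\log\xi)$.

\section{Exit time tools for random walks}\label{tools}

In this section $(S_n)$ is a random walk on $\mathbb{Z}$ with increment $Y\in\mathcal{S}(\alpha,\rho)$, and $(W_n)$ is the one-dimensional LP driven by it. We put
\[
a=\alpha\rho,\qquad b=\alpha(1-\rho).
\]
We need three known facts.

\smallskip
\noindent(A) The sequence $(c_n)$ varies regularly with index $1/\alpha$. We fix an increasing homeomorphism $\Lambda$ of $[0,\infty)$, regularly varying with index $\alpha$, such that $\Lambda(c_n)\sim n$. By \textsc{Skorokhod} \cite{Sk}, as $r\to\infty$ the process $(S_{\lfloor t\Lambda(r)\rfloor}/r)_{t\geq0}$ converges in law, in the $J_1$ topology, to a strictly $\alpha$-stable process $X$ with $\p(X_1>0)=\rho$.

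\smallskip
\noindent(B) For $0<v<1$, the process $v-X$ leaves $(0,1)$ through the upper end with probability $I_v(a,b)$, and its mean exit time is a constant multiple of $v^a(1-v)^b$. See \textsc{Rogozin} \cite{Ro2} and \textsc{Profeta and Simon} \cite[Theorem A, Remark 5(a) and Section 5.2.2]{PS}; for $\alpha=2$ these are the usual Brownian formulas. We multiply $(c_n)$ by a constant so that the mean exit time equals
\[
g(v)=\frac{v^a(1-v)^b}{\Be(a,b)}.
\]

\noindent(C) If $\tau^+(k)$, $k\geq1$, are the strict ascending ladder epochs of $(S_n)$, then the function $q(s)=\p(\tau^+(1)>s)$ varies regularly with index $-\rho$, see \textsc{Rogozin} \cite{Ro1}.

\smallskip
We introduce the stopping times
\[
D=\inf\{n\geq1:W_n=0\},\qquad \sigma_r=\inf\{n\geq0:W_n>r\},\quad r\geq0,
\]
and the functions
\[
H(r)=\e_0\sigma_r,\qquad F_r(x)=1-\frac{\e_x\sigma_r}{H(r)} .
\]
Since $\p(Y<0)>0$, we have $1\leq H(r)<\infty$. The LP is monotone in its starting point. Thus $F_r$ is non-decreasing, takes values in $[0,1]$, and equals $1$ for $x>r$.

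The first lemma limits the height that the LP can gain in a given mean time. It is in the spirit of the inequality of \textsc{Dubins and Schwarz} \cite{DS} for stopped reflected Brownian motion.

\begin{lemma}\label{wald}
Let $(\mathcal{F}_n)$ be a filtration such that each $Y_n$ is $\mathcal{F}_n$-measurable and independent of $\mathcal{F}_{n-1}$. For every a.s. finite stopping time $\zeta$ of this filtration,
\[
\e_0F_r(W_\zeta)\leq \e\zeta/H(r).
\]
\end{lemma}

\begin{proof}
The time $\sigma_r$ is at most the first $n\geq\zeta$ with $W_n>r$. The strong Markov property therefore gives $H(r)\leq\e\zeta+H(r)\big(1-\e_0F_r(W_\zeta)\big)$.
\end{proof}

For integers $1\leq x\leq r$ let $p_r(x)=\p_x(\sigma_r<D)$ and $e_r(x)=\e_x(\sigma_r\wedge D)$.

\begin{lemma}\label{limits}
The following hold as $r\to\infty$.
\begin{enumerate}
\item[(i)] $\liminf H(r)/\Lambda(r)\geq a$. In particular, $H\geq c\Lambda$ on $[0,\infty)$.
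\item[(ii)] If $x/r\to v\in(0,1)$, then $p_r(x)+e_r(x)/(b\Lambda(r))\to I_v(a,b+1)$.
\item[(iii)] If $x/r\to v\in(0,\infty)$, then $\liminf F_r(x)\geq I_v(a+1,b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x/r\to v\in(0,1)$. Under $\p_x$, the time $\sigma_r\wedge D$ is the exit time of $x-S_n$ from $(0,r]$. By scaling, the first passage time of $X$ across a non-zero level has no fixed discontinuity as a function of the level. The passage times across $v$ and $v-1$ are therefore a.s. continuous functionals of the path. They are distinct, so by (A) the rescaled exit time and the side of exit converge in law. Moreover, $\p(|S_{\lfloor\Lambda(r)\rfloor}|>r)\geq c$ for large $r$, so $(\sigma_r\wedge D)/\Lambda(r)$ has uniformly exponential tails. Now (B) yields
\begin{equation}\label{pe}
p_r(x)\to I_v(a,b),\qquad e_r(x)/\Lambda(r)\to g(v).
\end{equation}
The strong Markov property gives $\e_x\sigma_r=e_r(x)+(1-p_r(x))H(r)$, that is,
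\begin{equation}\label{F}
F_r(x)=p_r(x)-e_r(x)/H(r).
\end{equation}
As $F_r\geq0$, we obtain $\liminf H(r)/\Lambda(r)\geq g(v)/I_v(a,b)$. The last ratio tends to $a$ when $v\to0$, which proves (i). Differentiating in $v$ one checks that
\[
I_v(a,b)+g(v)/b=I_v(a,b+1),\qquad I_v(a,b)-g(v)/a=I_v(a+1,b).
\]
Together with \eqref{pe}, \eqref{F} and (i), these identities give (ii), and also (iii) for $v<1$. For $v\geq1$, claim (iii) follows from the monotonicity of $F_r$.
\end{proof}

The two beta laws in Lemma \ref{limits} are the source of the function \eqref{psi}. Let $U_{a,b}$ denote a beta variable with parameters $a,b$, and set
\begin{equation}\label{xieta}
\xi=a\,U_{a+1,b}^{-\alpha},\qquad \eta=b\,U_{a,b+1}^{-\alpha}.
\end{equation}
Then $\xi\geq a$ and $\eta\geq b$, and both variables have finite moments of all orders less than $\rho$.

\begin{lemma}\label{means}
For every $\nu<\rho$ we have $\|\xi\|_\nu/\|\eta\|_\nu=\exp\psi_\nu(\rho)$.
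\end{lemma}

\begin{proof}
Since $\Be(s+1,b)/\Be(s,b+1)=s/b$ for $s>0$,
\[
\frac{\e\xi^\nu}{\e\eta^\nu}
=\Big(\frac ab\Big)^{\nu}\,\frac{\Be(a-\alpha\nu+1,b)}{\Be(a-\alpha\nu,b+1)}\cdot\frac{\Be(a,b+1)}{\Be(a+1,b)}
=\Big(\frac{\rho}{1-\rho}\Big)^{\nu}\Big(1-\frac\nu\rho\Big).
\]
This proves the claim for $\nu\neq0$, and the case $\nu=0$ follows by continuity.
\end{proof}

We also need a bound for the hitting time of zero which is uniform in the starting point.

\begin{lemma}\label{hit}
For $0<\gamma<\rho$ there is $C$ such that, for all integers $x\geq1$ and all $t\geq1$,
\[
\e_x\big[D\wedge t\Lambda(x)\big]\leq Ct^{1-\gamma}\Lambda(x).
\]
\end{lemma}

\begin{proof}
By monotonicity it suffices to consider large $x$. Write $\lambda=\Lambda(x)$. The time $D$ is the first $n$ with $S_n\geq x$. Hence $D=\tau^+(N)$, where $N$ is a stopping time for the sequence of ladder epochs and heights. By (A) there is $p_0\in(0,1)$ with $\p_x(D\leq\lambda)\geq p_0$ for all large $x$. For $k=\lceil\log(2/p_0)/q(\lambda)\rceil$ we have
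\[
\p(\tau^+(k)\leq\lambda)\leq(1-q(\lambda))^k\leq p_0/2 .
\]
So the sum of $k$ ladder heights is at least $x$ with probability at least $p_0/2$. Considering consecutive groups of $k$ ladder heights we get $\e N\leq2k/p_0\leq C/q(\lambda)$. By Wald's identity, (C) and Karamata's theorem,
\[
\e_x[D\wedge t\lambda]\leq\e N\cdot\e[\tau^+(1)\wedge t\lambda]\leq C\,t\lambda\,\frac{q(t\lambda)}{q(\lambda)}.
\]
The last fraction is at most $Ct^{-\gamma}$ by the Potter bounds \cite[Theorem 1.5.6]{BGT}.
\end{proof}

\section{Two-dimensional Lindley process}\label{two}

We now fix $\mu\in\mathcal{M}(\rho_1,\rho_2)$. The objects of Section \ref{tools} which belong to the $i$-th coordinate carry the index $i$. Lemma \ref{wald} is applied with the filtration generated by both coordinates.

\subsection*{Passage between the axes}

We start the LP at $(x,0)$, where $x\geq1$, and stop it at the first zero $D=D^1$ of the first coordinate. The change of scale during this passage is
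\[
Z_x=\Lambda_2(W^2_D)/\Lambda_1(x).
\]
All statements of this subsection hold equally with the coordinates interchanged.

\begin{lemma}\label{tails}
For $0<\gamma<\rho_1$ there is $C$ such that, for all $x\geq1$ and $t\geq1$,
\[
\p\big(D>t\Lambda_1(x)\big)+\p\Big(\max_{n\leq D}\Lambda_2(W^2_n)>t\Lambda_1(x)\Big)\leq Ct^{-\gamma}.
\]
In particular, the family $(Z_x)$ is tight.
\end{lemma}

\begin{proof}
Put $m=t\Lambda_1(x)$ and $s=\Lambda_2^{-1}(m)$. Clearly $\p(D>m)\leq\e[D\wedge m]/m$. Lemma \ref{wald} with $\zeta=\sigma^2_s\wedge D\wedge\lfloor m\rfloor$ and Lemma \ref{limits}(i) give
\[
\p(\sigma^2_s\leq D\leq m)\leq\e F^2_s(W^2_\zeta)\leq C\,\e[D\wedge m]/m .
\]
It remains to use Lemma \ref{hit}.
\end{proof}

\begin{proposition}\label{dom}
Let $Z$ be a limit in law of $Z_x$ along a sequence $x\to\infty$, and let $Z$ be independent of $\xi_2$. Then
\[
\p(Z\xi_2>t)\leq\p(\eta_1>t),\qquad t>0 .
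\]
\end{proposition}

\begin{proof}
For $t\leq b_1$ the right hand side equals $1$. Fix $t>b_1$ and define $r=r(x)$ and $s=s(x)$ by
\[
b_1\Lambda_1(r)=a_2\Lambda_2(s)=t\Lambda_1(x).
\]
Then $x/r\to v=(b_1/t)^{1/\alpha_1}\in(0,1)$. Let $\zeta=\sigma^1_r\wedge D$. Since $0\leq F^2_s\leq1$, and since $\zeta=D$ unless $\sigma_r^1<D$, we have
\[
F^2_s(W^2_D)\leq\ind_{\{\sigma^1_r<D\}}+F^2_s(W^2_\zeta).
\]
We take expectations and apply Lemma \ref{wald} to the second coordinate, which starts at $0$. This gives
\begin{equation}\label{key}
\e F^2_s(W^2_D)\leq p^1_r(x)+\frac{e^1_r(x)}{H_2(s)} .
\end{equation}
By Lemma \ref{limits}(i), $H_2(s)\geq(1-o(1))\,b_1\Lambda_1(r)$. So by Lemma \ref{limits}(ii) the upper limit of the right hand side of \eqref{key} is at most $I_v(a_1,b_1+1)=\p(\eta_1>t)$.

The left hand side depends only on the law of $Z_x$, because $W^2_D=\Lambda_2^{-1}(Z_x\Lambda_1(x))$. We may thus suppose that $Z_x\to Z$ a.s. On $\{Z>0\}$ regular variation gives $W^2_D/s\to w=(a_2Z/t)^{1/\alpha_2}$, and Lemma \ref{limits}(iii) yields
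\[
\liminf F^2_s(W^2_D)\geq I_w(a_2+1,b_2)=\p(Z\xi_2>t\mid Z).
\]
On $\{Z=0\}$ the conditional probability is zero. Fatou's lemma completes the proof.
\end{proof}

The next lemma makes this comparison strict. It is needed only to cover the case of equality in \eqref{crit} and to show that the extremal exponent is not attained.

\begin{lemma}\label{small}
If $\rho_1+\rho_2>1$, then $\liminf_{x\to\infty}\p(Z_x\leq\varepsilon)>0$ for every $\varepsilon>0$.
\end{lemma}

\begin{proof}
By (A) and the union bound, there are $\delta,K>0$ such that for all large $m$ the event
\[
\Big\{S^1_m\geq\delta\Lambda_1^{-1}(m),\quad S^2_m\geq0,\quad\max_{k\leq m}|S^2_k|\leq K\Lambda_2^{-1}(m)\Big\}
\]
has probability at least $p_0=(\rho_1+\rho_2-1)/2$. With probability at least $p_0^N$, each of the first $N$ blocks of $m$ increments has these three properties. In that case $S^1_{Nm}\geq N\delta\Lambda_1^{-1}(m)$. Also $S^2_{jm}$ is non-decreasing for $0\leq j\leq N$, so that
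\[
W^2_n=\max_{k\leq n}(S^2_k-S^2_n)\leq2K\Lambda_2^{-1}(m),\qquad n\leq Nm .
\]
Choose $h>0$ with $h(2K)^{\alpha_2}<\varepsilon$, then $N$ with $N\delta h^{1/\alpha_1}>1$, and put $m=\lfloor h\Lambda_1(x)\rfloor$. For large $x$ the above bounds imply $D\leq Nm$ and $Z_x\leq\varepsilon$.
\end{proof}

\subsection*{The lower bound}

\begin{theorem}\label{lower}
Let $\rho_1+\rho_2>1$ and $\mu\in\mathcal{M}(\rho_1,\rho_2)$. There are $c,\varepsilon>0$, depending on $\mu$, such that
\[
\p_0(W_n=0)=\p(\tau>n)\geq c\,n^{\nu_*-1+\varepsilon},\qquad n\geq1.
\]
\end{theorem}

\begin{proof}
\emph{Step 1. Choice of the exponent.}
We have $\p(\xi_2\leq2a_2)>0$. By Lemma \ref{small}, applied with $b_1/(4a_2)$ in place of $\varepsilon$, there is $p_1\in(0,1)$ such that $\p(Z\xi_2\leq b_1/2)\geq p_1$ for every limit $Z$ as in Proposition \ref{dom}. Let $\tilde\eta_1$ be equal to $b_1/2$ when $\eta_1$ lies below its $p_1$-quantile, and equal to $\eta_1$ otherwise. Then
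\[
\p(\tilde\eta_1>t)=\min\{\p(\eta_1>t),1-p_1\},\qquad t\geq b_1/2 .
\]
By Proposition \ref{dom}, every such $Z\xi_2$ is stochastically dominated by $\tilde\eta_1$. We define $\tilde\eta_2$ symmetrically. For $\nu<\rho_1\wedge\rho_2$ set
\[
\kappa_1=\frac{\|\tilde\eta_1\|_\nu}{\|\xi_2\|_\nu},\qquad
\kappa_2=\frac{\|\tilde\eta_2\|_\nu}{\|\xi_1\|_\nu},\qquad
\kappa=\sqrt{\kappa_1\kappa_2}.
\]
These numbers depend continuously on $\nu$, and $\|\tilde\eta_i\|_\nu<\|\eta_i\|_\nu$. By Lemma \ref{means},
\[
\kappa^2<\exp\big(-\psi_\nu(\rho_1)-\psi_\nu(\rho_2)\big),
\]
and the right hand side equals $1$ at $\nu=\nu_*$. We can therefore fix $\nu\in(\nu_*,\rho_1\wedge\rho_2)$ such that $\nu\neq0$ and $\kappa<1$.

\smallskip
\emph{Step 2. The chain on the axes.}
Let $\mathcal{A}$ be the union of the two axes of $\mathbb{N}_0^2$. For $W_0\in\mathcal{A}$ we define $T_0=0$ and $\hW_j=W_{T_j}$ as follows. If $\hW_j=(x,0)$ with $x\geq0$, then $T_{j+1}$ is the first zero of $W^1$ strictly after $T_j$. Otherwise $T_{j+1}$ is the first zero of $W^2$ after $T_j$. Then $(\hW_j)$ is a Markov chain on $\mathcal{A}$. Put
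\[
V(x,0)=\sqrt{\kappa_1}\,\Lambda_1(x),\qquad V(0,y)=\sqrt{\kappa_2}\,\Lambda_2(y),
\]
and for a starting point $z\neq0$ let $\Theta_z=V(\hW_1)/V(z)$. Thus $\Theta_{(x,0)}=\sqrt{\kappa_2/\kappa_1}\,Z_x$. By Lemma \ref{tails} and Step 1, every sequence $z\to\infty$ in $\mathcal{A}$ has a subsequence along which $\Theta_z$ converges in law to a variable $\Theta$ with
\begin{equation}\label{theta}
\e\Theta^\nu\leq\kappa^\nu<1\quad\text{if }\nu>0,\qquad\qquad
\e\Theta^\nu\geq\kappa^\nu>1\quad\text{if }\nu<0 .
\end{equation}
In the second case $0^\nu=\infty$. In the next two steps we deduce that, for all large $m$,
\begin{equation}\label{green}
\sum_{n\leq Cm\log m}\p_z(W_n=0)\geq c\,m^\nu\qquad\text{whenever } z\in\mathcal{A},\ V(z)\leq m .
\end{equation}

\emph{Step 3. Proof of \eqref{green} for $\nu>0$.}
Lemma \ref{tails} with $\nu<\gamma<\rho_1\wedge\rho_2$ shows that the variables $\Theta_z^\nu$ and $(T_1/V(z))^\nu$, $z\neq0$, are uniformly integrable. In view of \eqref{theta}, there are $\lambda\in(0,1)$ and a finite set $\mathcal{K}\subset\mathcal{A}$ containing $0$ such that, for all $z\in\mathcal{A}$,
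\begin{equation}\label{drift}
\e_zV(\hW_1)^\nu\leq\lambda V(z)^\nu+C\ind_{\mathcal{K}}(z),\qquad
\e_zT_1^\nu\leq C\big(V(z)^\nu+\ind_{\mathcal{K}}(z)\big).
\end{equation}
For $z=0$ both expectations are finite by Lemma \ref{tails} and comparison with the process started at $(1,0)$.

Let $N=\inf\{j\geq1:\hW_j=0\}$. By \eqref{pos}, $p_2=\min_{z\in\mathcal{K}}\p_z(\hW_1=0)$ is positive, and hence $\sum_j\p_z(\hW_j\in\mathcal{K},\,j<N)\leq1/p_2$. The numbers $v_j=\e_z[V(\hW_j)^\nu;\,j<N]$ satisfy
\[
v_{j+1}\leq\lambda v_j+C\,\p_z(\hW_j\in\mathcal{K},\,j<N),
\]
so that $\sum_jv_j\leq C(1+V(z)^\nu)$. The second bound in \eqref{drift} now gives
\[
\e_z\sum_{j<N}(T_{j+1}-T_j)^\nu\leq C(1+V(z)^\nu).
\]
In particular $N<\infty$ a.s. Since $t\mapsto t^\nu$ is subadditive, the time $T^{(k)}$ of the $k$-th visit of $(W_n)_{n\geq1}$ to the origin satisfies $\e_z(T^{(k)})^\nu\leq C(k+V(z)^\nu)$. For $V(z)\leq m$ and $k=\lceil m^\nu\rceil$, Markov's inequality gives $\p_z(T^{(k)}\leq Cm)\geq1/2$, and \eqref{green} follows.

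\smallskip
\emph{Step 4. Proof of \eqref{green} for $\nu<0$.}
Fix $\delta>0$ with $1+\delta<\kappa^\nu$. We claim that there is an integer $K\geq1$ such that
\begin{equation}\label{trunc}
\e_z\big[(\Theta_z\vee K^{-1})^\nu;\ T_1\leq KV(z)\big]\geq1+\delta\qquad\text{whenever }V(z)\geq K .
\end{equation}
Otherwise, for each $K$ some $z_K$ violates \eqref{trunc}. Along a subsequence, $\Theta_{z_K}$ converges in law to some $\Theta$ as in \eqref{theta}, while $\p_{z_K}(T_1>KV(z_K))\to0$ by Lemma \ref{tails}. It follows that $\e(\Theta\vee h)^\nu\leq1+\delta$ for every $h>0$. Letting $h\to0$ we contradict \eqref{theta}.

Let $f=(V\vee1)^\nu$, so that $0<f\leq1$. By \eqref{trunc},
\begin{equation}\label{sub}
\e_z\big[f(\hW_1);\ T_1\leq KV(z)\big]\geq(1+\delta)f(z)\qquad\text{whenever }V(z)\geq K .
\end{equation}
Take $L>1$ with $L^\nu=1/4$, let $m\geq K$, and start at $z$ with $V(z)\leq m$. We freeze the chain $(\hW_j)$ as soon as $V<K$ or $V>Lm$. Before that, we kill it at any step for which $T_{j+1}-T_j>KV(\hW_j)$. Let $s_j$ be the probability that after $j$ steps the chain is alive and frozen in $\{V<K\}$. Let $q_j$ be the expectation of $f(\hW_j)$ on the event that it is alive and not frozen. Summing \eqref{sub} over the steps we obtain
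\[
s_j+\frac{m^\nu}4+q_j\ \geq\ m^\nu+\delta\sum_{i<j}q_i,\qquad j\geq0 .
\]
Suppose that $s_N\leq m^\nu/4$ for some $N$. As $(s_j)$ is non-decreasing, induction gives $q_j\geq(1+\delta)^jm^\nu/2$ for $j\leq N$. Since $q_N\leq1$, this is impossible for $N=\lceil C\log m\rceil$ with $C$ large. Thus, with probability at least $m^\nu/4$, the LP visits the finite set $\{V<K\}$ by time $NKLm$. By \eqref{pos}, it then reaches the origin in a bounded number of steps with probability at least $c$. This proves \eqref{green}.

\smallskip
\emph{Step 5. Conclusion.}
Start the LP at the origin, and let $\zeta_n$ be the first zero of $W^1$ in $[n,\infty)$. By (A), the sequence $\max_{k\leq tn}\Lambda_i(W^i_k)/n$ is tight for every $t>0$ and $i=1,2$. Together with Lemma \ref{hit}, this shows first that $\zeta_n/n$ is tight, and then that $V(W_{\zeta_n})/n$ is tight. So there is $M$ such that, with probability at least $1/2$, both $\zeta_n$ and $V(W_{\zeta_n})$ are at most $Mn$. The strong Markov property and \eqref{green} with $m=Mn$ give
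\[
\sum_{n\leq k\leq Cn\log n}u_k\geq c\,n^\nu
\]
for large $n$. The sequence $(u_n)$ is positive and non-increasing, so $u_n\geq c\,n^{\nu-1}/\log n$ for $n\geq2$. The theorem follows with $\varepsilon=(\nu-\nu_*)/2$.
\end{proof}

\subsection*{Optimality}

We next show that $\nu_*$ cannot be replaced by a larger number. In the construction, a large jump which shortens one queue lengthens the other. We take the stability index small, so that a sum of jumps is close to its largest term, cf. \textsc{Darling} \cite{Da}.

\begin{theorem}\label{sharp}
Let $\rho_1,\rho_2\in(0,1)$ and $\nu>\nu_*$. For every sufficiently small $\alpha>0$ there is $\mu\in\mathcal{M}(\rho_1,\rho_2)$ with $\alpha_1=\alpha_2=\alpha$ such that
\[
\p_0(W_n=0)=\p(\tau>n)\leq Cn^{\nu-1},\qquad n\geq1 .
\]
\end{theorem}

\begin{proof}
For $0<\alpha<1$, the function $Q(\rho)=\sin(\pi\alpha\rho)/\sin(\pi\alpha(1-\rho))$ is an increasing bijection from $(0,1)$ onto $(0,\infty)$, and $Q(1-\rho)=1/Q(\rho)$. It is the ratio of the right to the left tail of the L\'evy measure of a strictly $\alpha$-stable law with positivity parameter $\rho$, see \cite[(1.4)]{PS}. Put $Q_i=Q(\rho_i)$ and $k_i=Q_i^{1/\alpha}$. We note that
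\begin{equation}\label{Q}
Q_i\to R_i:=\frac{\rho_i}{1-\rho_i},\qquad\text{as }\alpha\to0 .
\end{equation}
Let $\p(U>t)=1/t$ for $t\geq1$, and let $\widetilde Y$ be one of the vectors
\[
U^{1/\alpha}(k_1,-1),\qquad U^{1/\alpha}(-1,k_2),\qquad(1,1),
\]
chosen uniformly and independently of $U$. We obtain $Y$ by rounding both coordinates of $\widetilde Y$ down. Then \eqref{pos} holds, and
\[
\p(Y^i>t)\sim\tfrac13Q_it^{-\alpha},\qquad\p(Y^i<-t)\sim\tfrac13t^{-\alpha},\qquad t\to\infty .
\]
For $\alpha<1$ the stable limit theorem needs no centring, see \textsc{Feller} \cite[Ch.~XVII, Sec.~5]{Fe}. Hence $Y^i\in\mathcal{S}(\alpha,\rho_i)$. Moreover $\tau\leq\tilde\tau$, where $\tilde\tau$ is the exit time from $[0,\infty)^2$ of the walk $(\widetilde S_n)$ with increment $\widetilde Y$.

We may assume that $\rho_1+\rho_2>1$. Indeed, for fixed $\alpha$ the increments, and with them $\tau$, can only grow when $\rho_2$ is increased, and $\nu_*\to-\infty$ as $\rho_2\downarrow1-\rho_1$. Since $\nu$ can be decreased, it is also enough to prove $\p(\tilde\tau>n)\leq n^{\nu-1+o(1)}$ for $\nu_*<\nu<\rho_1\wedge\rho_2$ with $\nu\neq0$. We put $\theta=1-\nu>0$.

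Now $k_1k_2>1$, and we write $\widetilde S_n=A^1_n(k_1,-1)+A^2_n(-1,k_2)$. The three kinds of steps of $(A^1_n,A^2_n)$ are
\[
(U^{1/\alpha},0),\qquad(0,U^{1/\alpha}),\qquad\frac{(k_2+1,k_1+1)}{k_1k_2-1}.
\]
Thus $x_n=(A^1_n)^\alpha$ and $y_n=(A^2_n)^\alpha$ are non-decreasing, and $\tilde\tau$ is the exit time of the Markov chain $(x_n,y_n)$ from the wedge
\[
G=\{(x,y)\in[0,\infty)^2:\ y\leq Q_1x,\ x\leq Q_2y\}.
\]

Let $(x',y')$ be the position after one step from $(x,y)\in G$, where $x$ is large. We estimate the contribution of each kind of step to
\[
\Delta_1=3\,\e\big[(x')^\theta\ind_G(x',y')-x^\theta\big].
\]
A step of the first kind gives $x'=(x^{1/\alpha}+U^{1/\alpha})^\alpha$, and it leaves $G$ if $U>Q_2y$. Since $x\leq Q_2y\leq Q_1Q_2x$, its contribution is at most
\[
\int_1^{Q_2y}(x\vee t)^\theta\,\frac{\mathrm{d}t}{t^2}-x^\theta+\omega x^{-\nu}
=\frac{x^{-\nu}-(Q_2y)^{-\nu}}{\nu}-(1-\omega)x^{-\nu},
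\]
where
\[
\omega=\int_0^{Q_1Q_2}\Big[(1+t^{1/\alpha})^{\alpha\theta}-(1\vee t)^\theta\Big]\frac{\mathrm{d}t}{t^2}.
\]
For $\alpha\leq\min\{1/2,1/\theta\}$, the bracket is at most $\alpha\theta t^2$ if $t\leq1$, and at most $\alpha\theta t^\theta$ if $t\geq1$. Hence $\omega\to0$ as $\alpha\to0$. A step of the second kind does not change $x$ and leaves $G$ if $U>Q_1x$, so it contributes at most $-x^{-\nu}/Q_1$. A step of the third kind contributes at most $Cx^{\theta-1/\alpha}=o(x^{-\nu})$. For fixed $\alpha$ and $x\to\infty$ we conclude that
\[
\Delta_1\leq\frac{x^{-\nu}-(Q_2y)^{-\nu}}{\nu}-\Big(1+\frac1{Q_1}-\omega-o(1)\Big)x^{-\nu}.
\]
The analogous quantity $\Delta_2$ for $y^\theta$ satisfies the symmetric bound.

Since $\nu>\nu_*$, there is $\ell$ with $\psi_\nu(\rho_1)<\ell<-\psi_\nu(\rho_2)$. Define
\[
h(x,y)=\big(x^\theta+e^{\nu\ell}y^\theta\big)\ind_G(x,y).
\]
Our estimates give
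\[
3\big(\e h(x',y')-h(x,y)\big)=\Delta_1+e^{\nu\ell}\Delta_2\leq(d_1+o(1))x^{-\nu}+(d_2+o(1))y^{-\nu},
\]
where $d_1,d_2$ do not depend on $(x,y)$. By \eqref{Q} and the identity $1+1/R_i=1/\rho_i$, as $\alpha\to0$,
\begin{align*}
d_1&\to\frac{1-\nu/\rho_1-e^{\nu\ell}R_1^{-\nu}}{\nu}
=R_1^{-\nu}\,\frac{e^{\nu\psi_\nu(\rho_1)}-e^{\nu\ell}}{\nu}<0,\\
d_2&\to\frac{e^{\nu\ell}(1-\nu/\rho_2)-R_2^{-\nu}}{\nu}
=R_2^{-\nu}\,\frac{e^{\nu(\ell+\psi_\nu(\rho_2))}-1}{\nu}<0 .
\end{align*}
So for every small $\alpha$ there is $L$ such that $\e h(x',y')\leq h(x,y)$ for all $(x,y)\in G$ with $x\geq L$.

Up to and including the first time at which $x_n\geq L$, the process $h(x_n,y_n)\ind_{\{\tilde\tau>n\}}$ is bounded by a constant. This holds because $x$ and $y$ are comparable in $G$ and an unbounded step changes only one of them. From that time on the process is a supermartingale. Therefore $\e[x_n^\theta;\,\tilde\tau>n]\leq C$ for all $n$. A single step of the first kind with $U>t$ forces $x_n>t$, so for $t\geq1$
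\[
\p(\tilde\tau>n)\leq Ct^{-\theta}+\p(x_n\leq t)\leq Ct^{-\theta}+\Big(1-\frac1{3t}\Big)^n .
\]
The choice $t=n/\log^2n$ finishes the proof.
\end{proof}

\begin{corollary}\label{cor}
Let $\rho_1,\rho_2\in(0,1)$. If \eqref{crit} holds, then the LP is null recurrent for every $\mu\in\mathcal{M}(\rho_1,\rho_2)$. If \eqref{crit} fails, then the LP is transient for some $\mu\in\mathcal{M}(\rho_1,\rho_2)$.
\end{corollary}

\begin{proof}
If \eqref{crit} holds, then $\rho_1+\rho_2>1$ and $\nu_*\geq0$, so $\sum_nu_n=\infty$ by Theorem \ref{lower}. The walk $(S^1_n)$ oscillates, hence $u_n\to0$ by \eqref{dual}, and the recurrence is null. If \eqref{crit} fails, we apply Theorem \ref{sharp} with $\nu_*<\nu<0$.
\end{proof}

The increments in Theorem \ref{sharp} are not integrable. Our last example shows that independence cannot be dropped from \cite[Proposition 3.3]{CK} for centred increments either, however close to $2$ the stability index is.

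\begin{example}\label{centred}
Fix $\alpha\in(1,2)$ and a centred integer random variable $J\leq1$ with $\p(J<-t)\sim ct^{-\alpha}$. For an integer $k\geq4$, let $Y$ be equal to
\[
J\cdot(k+1,-k),\qquad J\cdot(-k,k+1),\qquad(1,1),\qquad(-1,-1)
\]
with probabilities $1/3,1/3,1/6,1/6$, the choice being independent of $J$. Then \eqref{pos} holds. Both coordinates have the same centred law, whose left tail is asymptotically $(1+1/k)^\alpha$ times its right tail. The limiting stable law therefore has skewness $\beta<0$, and $Y^i\in\mathcal{S}(\alpha,\rho)$ with
\[
\rho=\frac12+\frac1{\pi\alpha}\arctan\Big(\beta\tan\frac{\pi\alpha}2\Big)>\frac12 .
\]
We show that the LP is transient when $k$ is large. The constants below do not depend on $k$.

The walk $\Sigma_n=S^1_n+S^2_n$ is centred, its steps are at most $2$, and its law does not depend on $k$. Section \ref{tools} applies to $(-\Sigma_n)$ with $\Lambda(r)\sim cr^\alpha$. Let $r\geq k$, and start $(S_n)$ at a point of the quadrant with $\Sigma_0\leq r+2$. Let $\zeta$ be the first time at which $S_n$ leaves the quadrant or $\Sigma_n>2r$. Before $\zeta$ the walk lies in $[0,2r]^2$, and any step of the first two kinds with $J<-2r/k$ takes it out of the quadrant. Hence $\e\zeta\leq C(r/k)^\alpha$.

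The LP driven by $(-\Sigma_n)$ and started at $0$ dominates $\Sigma_n-\Sigma_0$. On $\{\Sigma_\zeta>2r\}$ it thus exceeds $r/2$ at time $\zeta$, and Lemmas \ref{wald} and \ref{limits}(i) give
\[
\p(\Sigma_\zeta>2r)\leq Cr^{-\alpha}\,\e\zeta\leq Ck^{-\alpha}.
\]
Since $\Sigma_\zeta\leq2r+2$, we may apply these bounds successively with $r=2^jk$, $j\geq0$, to the walk started at the origin. We obtain
\[
\e\tau\leq C\sum_{j\geq0}2^{j\alpha}\,(Ck^{-\alpha})^j,
\]
which is finite for large $k$.
\end{example}

\end{document}
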